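# On the Noise Tolerance of Self-Adaptive Step Sizes for Split Null Point and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Owolabi, Alakoya, and Akinyemi proved strong convergence of a self-adaptive inertial viscosity method for split null point and demimetric fixed point problems. We determine how far their theorem extends when the resolvent in the second space is evaluated with errors. We assume that this space is finite dimensional, that the viscosity weights satisfy $\alpha_n\asymp n^{-a}$ with $0<a\le1$, and that the errors are independent, centered, isotropic Gaussian vectors of scale $\varepsilon_n=o(\alpha_n)$. For every such positive sequence $\{\varepsilon_n\}$, however fast it decays, there are a problem in $\mathbb R^9$ and admissible parameters for which convergence to the viscosity solution has probability zero. Capping the step size at a level $o(\alpha_n/\varepsilon_n)$ that stays away from zero restores convergence, and this order is sharp. Without a cap, let $\varepsilon_n\asymp n^{-b}$ with $b>a$. Then almost sure convergence to the viscosity solution holds for all admissible parameters and all problems with a linear operator of rank $k$ and a global error bound of order $q$ if and only if $b>(2q-1)\max\{a,1/k\}$.

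**Keywords.** Demimetric mappings; Inexact resolvent; Self-adaptive step size; Split null point problem; Viscosity method.

**2020 Mathematics Subject Classification.** 65K15, 47H05, 47H09, 62L20.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i$ be a maximal monotone operator on $H_i$ with resolvent $J^{B_i}_\lambda=(I+\lambda B_i)^{-1}$. The Split Null Point Problem (SNPP) asks for a point of
$$\Omega=\{x\in H_1:0\in B_1x,\ 0\in B_2Ax\}.$$
When both operators are normal cones, it is the split feasibility problem of Censor and Elfving [4].

In [3], Byrne, Censor, Gibali, and Reich solved the SNPP by the iteration
$$x_{n+1}=J^{B_1}_\lambda(x_n-\gamma A^*r_n),\qquad r_n=(I-J^{B_2}_\lambda)Ax_n,$$
where $0<\gamma<2/\|A\|^2$. For split feasibility, López, Martín-Márquez, Wang, and Xu [8] removed the need to know $\|A\|$ by using a step of Polyak type [14],
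$$\gamma_n=\tau_n\frac{\|r_n\|^2}{\|A^*r_n\|^2},\qquad 0<\tau_n<2.\tag{1.1}$$

In [10], Mewomo, Owolabi, Alakoya, and Akinyemi combined (1.1) with inertia, a demimetric mapping $T$, and a viscosity term $\alpha_nf$. Their iterates converge strongly to the point $\hat x=P_\Gamma f(\hat x)$, where $\Gamma=\Omega\cap F(T)$. Their inertial term is a perturbation of size $o(\alpha_n)$ in $H_1$. We ask which perturbations can be allowed in $H_2$, where they enter the step size as well as the direction.

For proximal methods the classical tolerances are summable absolute or relative errors (Rockafellar [15]) and, in the presence of an anchor, errors of size $o(\alpha_n)$ (Boikanyo and Moroşanu [2]). None of these carries over to the method of [10]. For finite dimensional $H_2$ and $\alpha_n\asymp n^{-a}$, $0<a\le1$, we prove the following.

1. For Gaussian errors of any prescribed positive scale $\varepsilon_n=o(\alpha_n)$, convergence to $\hat x$ fails almost surely for some problem and some admissible parameters. If the ratio in (1.1) is capped at $\Lambda_n$, with $\inf\Lambda_n>0$, then $\Lambda_n\varepsilon_n/\alpha_n\to0$ restores convergence on all problems, while $\liminf\Lambda_n\varepsilon_n/\alpha_n>0$ does not (Theorem 4.1).
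2. Let $\varepsilon_n\asymp n^{-b}$ with $b>a$. On the class of problems with $\operatorname{rank}A=k$ and a global error bound of order $q$, the exact condition for the uncapped method is $b>(2q-1)\max\{a,1/k\}$ (Theorem 4.2).
3. For deterministic errors and $0\le\omega<2$, no criterion $\|e_n\|\le\eta_n\min\{1,\|r_n\|^\omega\}$ with $\eta_n>0$ guarantees convergence to $\hat x$, even on bounded runs. The criterion $\|e_n\|\le o(\alpha_n)\|r_n\|^2$ does guarantee it on bounded runs (Theorem 4.3).

The two terms in the maximum have different causes. The ratio (1.1) turns centered noise into a drift along the solution set, which competes with the viscosity term. It also produces rare long steps, with tail exponent $k$. The drift can be hard to detect: in Section 6, with the parameters used in the experiments of [10] and errors of scale $O(n^{-3})$, the iterates converge almost surely to a solution other than $\hat x$.

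The closest earlier work concerns minimization. Eicke, Louis, and Plato [5] proved instability of nonlinear gradient methods for ill-posed equations with perturbed data. Nedić and Bertsekas [11] studied subgradient methods with bounded deterministic errors. Orvieto, Lacoste-Julien, and Loizou [13] showed that the correlation between a stochastic Polyak step and its direction can bias the limit when interpolation fails. Orabona and D'Orazio [12] gave further nonconvergence results for Polyak steps. Capping is a familiar safeguard; see Loizou et al. [7]. He et al. [6] showed that rounding errors can also help Polyak's method, by moving it off its worst trajectories. In our setting the problem is consistent and the errors vanish, possibly arbitrarily fast. To our knowledge, the thresholds above are new.

Section 2 collects auxiliary facts, and Section 3 states the inexact algorithm. Section 4 proves the convergence results and the matching counterexamples. Section 5 treats split minimization and equilibrium problems, Section 6 gives an explicit example, and Section 7 concludes.

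## 2. Preliminaries

From now on $H_1$ is separable, $H_2=\mathbb R^M$, and $A$ has rank $k\ge1$. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive nonrandom constants for all large $n$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

A mapping $T:H_1\to H_1$ with fixed point set $F(T)\ne\emptyset$ is *$\psi$-demimetric* [17], where $\psi<1$, if
$$2\langle x-p,x-Tx\rangle\ge(1-\psi)\|x-Tx\|^2\qquad(x\in H_1,\ p\in F(T)).$$
Then $(1-\sigma)I+\sigma T$ is quasi-nonexpansive for $0<\sigma\le1-\psi$, and $F(T)$ is closed and convex. The $0$-demimetric mappings are the quasi-nonexpansive ones.

We use the following standard facts about a maximal monotone operator $B$; see [1]. Both $J^B_\lambda$ and $I-J^B_\lambda$ are firmly nonexpansive. The graph of $B$ is sequentially weak-strong closed. Moreover,
$$\|y-J^B_\lambda y\|\ge\min\{1,\lambda\}\|y-J^B_1y\|.\tag{2.1}$$

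For $\Lambda\in(0,\infty]$ and $r\in H_2$, put
$$G_\Lambda(r)=\min\Big\{\Lambda,\frac{\|r\|^2}{\|A^*r\|^2}\Big\}A^*r,$$
with $G_\Lambda(r)=0$ if $A^*r=0$. Let $\Omega_2=\{x:0\in B_2Ax\}$, and suppose that this set is nonempty.

**Lemma 2.1.** *Let $r=(I-J^{B_2}_\lambda)Aw$ and $d=\|G_\infty(r)\|$. Then $\langle A^*r,w-p\rangle\ge\|r\|^2$ for all $p\in\Omega_2$, and*
$$\|r\|^2=d\|A^*r\|,\qquad \|r\|/\|A\|\le d\le\operatorname{dist}(w,\Omega_2).$$

*Proof.* The first inequality is firm nonexpansiveness of $I-J^{B_2}_\lambda$ at $Aw$ and $Ap$. It shows that $A^*r=0$ only if $r=0$. The rest follows from the Cauchy–Schwarz inequality and $\|A^*r\|\le\|A\|\|r\|$. □

**Lemma 2.2.** *Let $Z$ be a standard Gaussian vector in $H_2$. There is $C$, depending only on $A$, such that for all $v\in H_1$ and $u>0$,*
$$\mathbb P\Big((1+\|Z\|)^2\Big(1+\frac1{\|v+A^*Z\|}\Big)>u\Big)\le Cu^{-k}.$$

*Proof.* Markov's inequality gives $\mathbb P((1+\|Z\|)^2>u/2)\le Cu^{-k}$. Since $A^*$ has rank $k$, the set $\{z:\|z\|\le j,\ \|v+A^*z\|\le\varrho\}$ has volume at most $C\varrho^kj^{M-k}$. Apply this on the shell $j-1\le\|z\|<j$ with $\varrho=2(1+j)^2/u$. The remaining probability is at most
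$$Cu^{-k}\sum_{j\ge1}(1+j)^{2k}j^{M-k}e^{-(j-1)^2/2},$$
and the series converges. □

Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. We call a nonnegative sequence $\{P_n\}$ *negligible* if, for every $c\in(0,1]$, the recursion
$$U_1=0,\qquad U_{n+1}=(1-c\alpha_n)U_n+P_n\tag{2.2}$$
gives $U_n\to0$. This property does not depend on finitely many terms, and it implies $P_n\to0$. Summable sequences and sequences of order $o(\alpha_n)$ are negligible.

**Lemma 2.3.** *Let $\{\mathcal F_n\}$ be a filtration and let $P_n\ge0$ be $\mathcal F_{n+1}$-measurable. Suppose that, for some integer $j\ge1$,*
$$\mathbb E[P_n^j\mid\mathcal F_n]\le(\eta_n\alpha_n)^j,\qquad \mathbb E[P_n^{j+1}\mid\mathcal F_n]\le b_n,$$
*where $\eta_n$ and $b_n$ are nonrandom, $\eta_n\to0$, and $\sum b_n<\infty$. Then $\{P_n\}$ is almost surely negligible.*

*Proof.* It suffices to treat each rational $c$. Since $\mathbb EP_n=o(\alpha_n)$, we have $\mathbb EU_n\to0$. By Fatou's lemma, $\liminf U_n=0$ almost surely.

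Fix $\eta>0$, and put $W_n=(U_n-\eta)_+$ and $V_n=(W_n-c\eta\alpha_n)_+$. Then $W_{n+1}\le V_n+P_n$. For large $n$, Jensen's inequality gives $\mathbb E[P_n^i\mid\mathcal F_n]\le(c\eta\alpha_n)^i$ for $1\le i\le j$. Either $V_n=0$ or $V_n+c\eta\alpha_n=W_n$. In both cases the binomial theorem yields
$$\mathbb E[W_{n+1}^{j+1}\mid\mathcal F_n]\le W_n^{j+1}+b_n.$$
Thus $W_n^{j+1}+\sum_{i\ge n}b_i$ is eventually a nonnegative supermartingale, so $W_n$ converges almost surely. Its limit must be zero. Hence $\limsup U_n\le\eta$, and $\eta$ was arbitrary. □

We also use two results from probability. The inequality of von Bahr and Esseen [18] states that martingale differences $Y_n$ satisfy
$$\mathbb E\Big|\sum Y_n\Big|^{3/2}\le2\sum\mathbb E|Y_n|^{3/2}.\tag{2.3}$$
Lévy's Borel–Cantelli lemma [19] states that events $E_n\in\mathcal F_{n+1}$ almost surely occur infinitely often on the set where $\sum\mathbb P(E_n\mid\mathcal F_n)=\infty$.

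## 3. The Algorithm

A *problem* consists of $A$, maximal monotone operators $B_1$ and $B_2$, a $\mu$-contraction $f$ on $H_1$, and a Borel $\psi$-demimetric mapping $T$ on $H_1$. We require that $I-T$ be demiclosed at zero and that $\Gamma=\Omega\cap F(T)\ne\emptyset$. The *viscosity solution* is the unique point $\hat x=P_\Gamma f(\hat x)$. Separability and Borel measurability serve only to make the iterates random variables.

Nonrandom parameter sequences are *admissible* if they satisfy the following conditions.

- (C1) $\inf\lambda_n>0$.
- (C2) $\alpha_n\in(0,1)$ and $\alpha_n\asymp n^{-a}$, where $0<a\le1$.
- (C3) $\sigma_n,\beta_n,\xi_n,\tau_n$ have positive infima, $\sigma_n\le1-\psi$, $\sup\tau_n<2$, and $\alpha_n+\beta_n+\xi_n=1$.
- (C4) $\delta_n>0$ and $\delta_n=o(\alpha_n)$.

We also fix nonrandom caps $\Lambda_n\in(0,\infty]$ with $\inf\Lambda_n>0$.

**Algorithm 3.1.**

**Step 0.** Choose $x_0,x_1\in H_1$, and put $n=1$.

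**Step 1.** Using only the past iterates, choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$.

**Step 2.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 3.** Evaluate $r_n=(I-J^{B_2}_{\lambda_n})Aw_n$ with an error $e_n$, and put
$$y_n=J^{B_1}_{\lambda_n}\big(w_n-\tau_nG_{\Lambda_n}(r_n+e_n)\big).$$

**Step 4.** Put $u_n=(1-\sigma_n)y_n+\sigma_nTy_n$.

**Step 5.** Put $x_{n+1}=\alpha_nf(w_n)+\beta_ny_n+\xi_nu_n$, increase $n$ by one, and go to Step 1.

We speak of *Gaussian errors of scale $\varepsilon_n$* if $e_n=\varepsilon_nZ_n$, where $\varepsilon_n>0$ is nonrandom and the $Z_n$ are independent standard Gaussian vectors. In this case $\mathcal F_n$ is generated by $Z_1,\dots,Z_{n-1}$, so $w_n$ and $r_n$ are $\mathcal F_n$-measurable.

A problem has an *error bound of order $q\ge1$* if there is $C_0$ such that
$$\operatorname{dist}(x,\Omega_2)\le C_0\big(\rho(x)+\rho(x)^{1/q}\big)\quad\text{for all }x\in H_1,\tag{3.1}$$
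where $\rho(x)=\|(I-J^{B_2}_1)Ax\|$. Hoffman's bound gives (3.1) with $q=1$ when $B_2$ is the normal cone of a polyhedron. Larger $q$ allows tangential contact.

**Remark 3.1.** The choice $e_n=0$, $\Lambda_n=\infty$ covers Algorithm 3.1 of [10] with weights as in (C2). The identity $\alpha_n+\beta_n+\xi_n=1$ is used in the proofs of [10], although it is not listed there.

**Remark 3.2.** If $A$ is onto, then $\|r\|^2/\|A^*r\|^2$ is bounded, so $G_\infty=G_\Lambda$ for some finite $\Lambda$. The instability studied here therefore concerns operators that are not onto, such as those of overdetermined systems.

## 4. Convergence Analysis

The effect of the error on the step is
$$\pi_n=\tau_n\big(G_{\Lambda_n}(r_n)-G_{\Lambda_n}(r_n+e_n)\big).$$
The first lemma is deterministic. It adapts the subsequence argument of [9, 10, 16].

**Lemma 4.1.** *If $\{\|\pi_n\|\}$ is negligible, then $x_n\to\hat x$ strongly.*

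*Proof.* By Lemma 2.1, we can write $\tau_nG_{\Lambda_n}(r_n)=\gamma_nA^*r_n$ with $\inf\gamma_n>0$ and $\gamma_n\|A^*r_n\|^2\le\tau_n\|r_n\|^2$. Put
$$z_n=w_n-\gamma_nA^*r_n,\qquad v_n=\frac{\beta_ny_n+\xi_nu_n}{1-\alpha_n}.$$
Then $y_n=J^{B_1}_{\lambda_n}(z_n+\pi_n)$. Lemma 2.1, firm nonexpansiveness, and $\|u_n-\hat x\|\le\|y_n-\hat x\|$ give, respectively,
$$\begin{aligned}
\|z_n-\hat x\|^2&\le\|w_n-\hat x\|^2-(2-\tau_n)\gamma_n\|r_n\|^2,\\
\|y_n-\hat x\|^2&\le\|z_n+\pi_n-\hat x\|^2-\|z_n+\pi_n-y_n\|^2,\\
\|v_n-\hat x\|^2&\le\|y_n-\hat x\|^2-\beta_n\xi_n\|y_n-u_n\|^2.
\end{aligned}\tag{4.1}$$
Let $D_n=\|x_n-\hat x\|$ and $E_n=D_n+\delta_n+\|\pi_n\|$. Both $\|w_n-\hat x\|$ and $\|v_n-\hat x\|$ are at most $E_n$, so
$$D_{n+1}\le(1-(1-\mu)\alpha_n)E_n+\alpha_n\|f(\hat x)-\hat x\|.\tag{4.2}$$
Subtracting (2.2), with $c=1-\mu$ and $P_n=\|\pi_n\|$, shows that $\{D_n\}$ is bounded.

Fix $\eta>0$. We claim that there is $c>0$ such that
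$$D_{n+1}\le E_n-c\alpha_n\quad\text{for all large }n\text{ with }D_n\ge\eta.\tag{4.3}$$
Otherwise there is a subsequence along which $D_n\ge\eta$ and $D_{n+1}\ge E_n-o(\alpha_n)$. We argue along this subsequence.

Since $x_{n+1}-v_n\to0$ and $\pi_n\to0$, the three subtracted terms in (4.1) tend to zero. Also, $\|z_n-w_n\|^2\le2\gamma_n\|r_n\|^2$. Hence
$$r_n\to0,\qquad w_n-y_n\to0,\qquad y_n-Ty_n\to0,\qquad x_{n+1}-y_n\to0.$$
We have $r_n/\lambda_n\in B_2(Aw_n-r_n)$ and $(z_n+\pi_n-y_n)/\lambda_n\in B_1y_n$. By (C1), closedness of the graphs, and demiclosedness of $I-T$, every weak cluster point of $x_{n+1}$ along the subsequence lies in $\Gamma$. Therefore $\limsup\langle f(\hat x)-\hat x,x_{n+1}-\hat x\rangle\le0$. Using $D_{n+1}\le E_n+o(1)$, we obtain
$$\begin{aligned}
D_{n+1}^2&\le(1-\alpha_n)^2E_n^2+2\alpha_n\langle f(w_n)-\hat x,x_{n+1}-\hat x\rangle\\
&\le E_n^2-2(1-\mu)\alpha_nE_n^2+o(\alpha_n).
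\end{aligned}$$
Thus $D_{n+1}\le E_n-(1-\mu)\eta\alpha_n+o(\alpha_n)$, a contradiction. This proves (4.3).

If $D_n<\eta$ and $n$ is large, then (4.2) gives $D_{n+1}\le2\eta$. Combining this with (4.3), (C4), and boundedness, we find $c'\in(0,1]$ such that, for all large $n$,
$$(D_{n+1}-2\eta)_+\le(1-c'\alpha_n)(D_n-2\eta)_++\|\pi_n\|.$$
Negligibility yields $\limsup D_n\le2\eta$. □

**Lemma 4.2.** *(i) For $\Lambda<\infty$, the mapping $G_\Lambda$ is Lipschitz with constant $2\sqrt\Lambda+\Lambda\|A\|$.*

*(ii) If $r$ and $d$ are as in Lemma 2.1 and $A^*(r+e)\ne0$, then*
$$\|G_\infty(r+e)-G_\infty(r)\|\le\frac{(3\|A\|d+\|e\|)\|e\|}{\|A^*(r+e)\|}.$$

*(iii) Assume (3.1), $\Lambda_n=\infty$, and Gaussian errors of scale $\varepsilon_n\le1$. With $s_n=\varepsilon_n^{1/(2q-1)}$,*
$$\mathbb P(\|\pi_n\|>u\mid\mathcal F_n)\le C(s_n/u)^k\qquad(u>0).$$

*Proof.* (i) The mapping is continuous and equals $\Lambda A^*r$ where $\|r\|^2\ge\Lambda\|A^*r\|^2$. On the complement it is smooth, and its derivative has norm at most
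$$\frac{2\|r\|}{\|A^*r\|}+\frac{\|r\|^2\|A\|}{\|A^*r\|^2}\le2\sqrt\Lambda+\Lambda\|A\|.$$
The two regions divide any segment into at most three intervals, which proves the assertion.

(ii) The case $r=0$ is immediate. Otherwise put $g=A^*r$ and $\tilde g=A^*(r+e)$. The identity
$$\Big\|\frac{\tilde g}{\|\tilde g\|^2}-\frac g{\|g\|^2}\Big\|=\frac{\|\tilde g-g\|}{\|g\|\|\tilde g\|}$$
bounds the difference by $(2\|r\|\|e\|+\|e\|^2+d\|A\|\|e\|)/\|\tilde g\|$. Now use $\|r\|\le\|A\|d$.

(iii) We drop the index $n$. By Lemma 2.1, (2.1), and (3.1), we have $d\le C(\|r\|+\|r\|^{1/q})$. Since $\|r\|^2=d\|g\|$, considering the larger of the two terms gives
$$d\le C\big(\|g\|+\|g\|^{1/(2q-1)}\big)\le Cs\,(1+\|g\|/\varepsilon).$$
Put $Y=\|g/\varepsilon+A^*Z\|$, so that $\|g\|/\varepsilon\le Y+\|A\|\|Z\|$. Part (ii) and $\varepsilon\le s$ give
$$\|\pi\|\le Cs(1+\|Z\|)^2(1+1/Y)\quad\text{almost surely}.$$
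Lemma 2.2 completes the proof. □

We next show how centered noise creates a drift. Let $k\ge2$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^{k-1}$. On $\mathbb R^{k-1}\times\mathbb R$, define
$$A(p,\ell)=(p,\ \langle p,\mathbf e\rangle+\ell,\ 0)\in\mathbb R^{k+1}.\tag{4.4}$$
Its adjoint is $A^*(p,\ell,z)=(p+\ell\mathbf e,\ell)$. For a convex function $\varphi:\mathbb R^{k-1}\to[0,\infty)$ with $\varphi(0)=0$, put
$$Q_\varphi=\{(p,\ell,z):z\ge\varphi(p)\}.$$
If $B_2$ is the normal cone $N_{Q_\varphi}$, then its resolvent is the projection onto $Q_\varphi$. The residual at $(p,\ell)$ depends only on $p$, and its middle coordinate is zero.

**Lemma 4.3.** *Let $A$ be given by (4.4), and let $r=(\varepsilon m,0,-h)$, where $m\in\mathbb R^{k-1}$ and $\varepsilon,h>0$. Put*
$$s=h^2/\varepsilon,\qquad\kappa=\varepsilon/h,\qquad L=\Lambda\varepsilon/s.$$
*For standard Gaussian $Z$, write the $\ell$-coordinate of $-G_\Lambda(r+\varepsilon Z)$ as $sX$. Then $\mathbb EX$ is a continuous function of $(m,\kappa,L)$ that extends continuously to $\kappa=0$. For every compact $J\subset(0,\infty)$ and every $L_0>0$, there are $c,C>0$ such that*
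$$\mathbb EX\ge c,\qquad\mathbb E|X|^{3/2}\le C$$
*whenever $\operatorname{dist}(m,J\mathbf e)+\kappa\le c$ and $L\in[L_0,\infty]$.*

*Proof.* Write $Z=(Z',\zeta,\zeta')$. Substitution gives
$$X=-\zeta\min\{L,W/K\},\tag{4.5}$$
where
$$K=\|m+Z'+\zeta\mathbf e\|^2+\zeta^2,\qquad W=(1-\kappa\zeta')^2+\kappa^2\big(\|m+Z'\|^2+\zeta^2\big).$$
These formulas also define $X$ for $\kappa=0$.

For bounded $m$ and $\kappa$, we have $|X|\le C(1+\|Z\|)^2K^{-1/2}$. Since $K^{1/2}=\|(m,0)+A^*Z\|$ and $k\ge2$, Lemma 2.2 bounds $\mathbb E|X|^{3/2}$ uniformly. By uniform integrability, $\mathbb EX$ is continuous in the parameters, including at $L=\infty$. By compactness, it remains to show that $\mathbb EX>0$ when $\kappa=0$ and $m=\vartheta\mathbf e$ with $\vartheta>0$.

Write $m+Z'=(Y,Z'')$, where $Y$ is Gaussian with mean $\vartheta$ and variance one. Put
$$K_\pm=(|Y|\pm|\zeta|)^2+\zeta^2+\|Z''\|^2,\qquad\Phi(K)=\min\{L,1/K\}.$$
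The sign of $\zeta$ is symmetric, and $\mathbb E[\operatorname{sign}Y\mid|Y|]=\tanh(\vartheta|Y|)$. Averaging over the two signs gives
$$\mathbb EX=\tfrac12\,\mathbb E\big[|\zeta|\tanh(\vartheta|Y|)\big(\Phi(K_-)-\Phi(K_+)\big)\big].$$
The integrand is nonnegative. It is almost surely positive on the event $K_->1/L$, which has positive probability. □

For an integer $N$, let $I(N)=\{n:N\le n<N+N^a\}$. By (C2), $\sum_{n\in I(N)}\alpha_n\asymp1$.

**Lemma 4.4.** *Let $\ell$ be a coordinate functional such that the iterates satisfy*
$$\ell(x_{n+1})=(1-\alpha_n)(\ell(w_n)+\Delta_n).\tag{4.6}$$
*(i) If $\ell(x_n)\to0$, then $\sum_{n\in I(N)}\Delta_n\to0$ as $N\to\infty$.*

*(ii) Suppose that, for a nonrandom sequence $N_i\to\infty$ and all $n\in\bigcup_iI(N_i)$,*
$$\mathbb E[\Delta_n\mid\mathcal F_n]\ge c\alpha_n,\qquad\mathbb E|\Delta_n|^{3/2}\le C\alpha_n^{3/2}.$$
*Then $\mathbb P(\ell(x_n)\to0)=0$.*

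*Proof.* If $\ell(x_n)\to0$, then (4.6) and (C4) give $\Delta_n=\ell(x_{n+1})-\ell(x_n)+o(\alpha_n)$. Summation proves (i).

In (ii), inequality (2.3) shows that $\sum_{n\in I(N_i)}(\Delta_n-\mathbb E[\Delta_n\mid\mathcal F_n])\to0$ in $L^{3/2}$. Hence $\sum_{n\in I(N_i)}\Delta_n$ exceeds a positive constant with probability tending to one. Now apply (i). □

The last lemma uses a demimetric mapping to prescribe where the residual is evaluated.

**Lemma 4.5.** *Let $H_1=\mathbb R^{k-1}\times\mathbb R\times\mathbb R$, with coordinates $(p,\ell,t)$, and let $A$ act by (4.4), ignoring $t$. Take*
$$B_1=0,\quad f\equiv x_1=(0,0,1),\quad\theta_n=0,\quad\sigma_n=1,\quad\xi_n=2\beta_n=\tfrac23(1-\alpha_n).$$
*For each $C_1>0$ there is $n_0$ with the following property. Suppose that $p_n=0$ for $n\le n_0$ and $\|p_n\|\le C_1\alpha_n^{3/5}$ for all $n$. Then there is a continuous quasi-nonexpansive $T$ with $F(T)=\{0\}\times\mathbb R\times\{0\}$ such that, whatever the errors, the $p$-coordinate of $x_n$ is $p_n$. Moreover, (4.6) holds with $\Delta_n=-\tau_n\ell(G_{\Lambda_n}(r_n+e_n))$.*

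*Proof.* Put $a_n=\sup_{j\ge n}\alpha_j^{1/10}\in(0,1)$, and define
$$t_1=1,\qquad t_{n+1}=a_n+(1-a_n)t_n/3.$$
Since $a_n$ is nonincreasing and tends to zero, induction shows that $t_n$ decreases strictly, and its limit is zero. Also, $t_n\ge\alpha_n^{1/10}$. Define $\chi_n$ and $\Psi_n$ by
$$t_{n+1}=\alpha_n+(1-\alpha_n)\frac{t_n+2\chi_n}3,\qquad\Psi_n=\frac{p_{n+1}}{1-\alpha_n}.\tag{4.7}$$
The inequality $a_n\ge\alpha_n$ gives $\chi_n\ge0$. The inequality $t_{n+1}<t_n$ gives
$$\tfrac23(1-\alpha_n)(t_n-\chi_n)>\alpha_n(1-t_n).$$
Thus $\chi_n<t_n$ for all $n$, and $t_n^2-\chi_n^2\ge\alpha_n^{11/10}$ for large $n$. Since $\|\Psi_n\|^2=O(\alpha_n^{6/5})$, a sufficiently large $n_0$ ensures that $3\|\Psi_n\|^2+\chi_n^2\le t_n^2$ for every $n$.

Let $(\Psi,\chi)$ take the value $(\Psi_n,\chi_n)$ at $t_n$ and be affine between consecutive nodes. Extend it by a constant on $[1,\infty)$ and by zero on $(-\infty,0]$. By convexity of norms,
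$$3\|\Psi(t)\|^2+\chi(t)^2\le t^2\qquad(t\in\mathbb R).\tag{4.8}$$
In particular, both functions are continuous. Furthermore, $\chi(t)=t$ only at $t=0$. Define
$$T(p,\ell,t)=\big(-\tfrac12p+\tfrac32\Psi(t),\ \ell,\ \chi(t)\big).$$
Its fixed point set is as stated. It is quasi-nonexpansive by (4.8) and the identity
$$\|-\tfrac12p+\tfrac32\Psi\|^2=\|p\|^2+3\|\Psi\|^2-\tfrac34\|p+\Psi\|^2.$$
Finally, Step 3 does not change the $t$-coordinate, and
$$\tfrac13(I+2T)(p,\ell,t)=\big(\Psi(t),\ \ell,\ \tfrac13(t+2\chi(t))\big).$$
The assertions about the iterates follow from (4.7) by induction. □

**Theorem 4.1.** *Fix $\{\alpha_n\}$ satisfying (C2), caps $\{\Lambda_n\}$ with $\inf\Lambda_n>0$, and Gaussian errors of scale $\varepsilon_n=o(\alpha_n)$.*

*(i) If $\Lambda_n\varepsilon_n/\alpha_n\to0$, then $x_n\to\hat x$ almost surely for every problem, all admissible parameters, and all starting points.*

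*(ii) Suppose that $\liminf\Lambda_n\varepsilon_n/\alpha_n>0$, as is the case when $\Lambda_n=\infty$. Then there are a problem with $H_1=H_2=\mathbb R^9$, admissible parameters, and starting points such that $\mathbb P(x_n\to\hat x)=0$. In this problem $B_1=0$, $B_2$ is a normal cone, $f$ is constant, and $T$ is continuous and quasi-nonexpansive.*

*Proof.* (i) For large $n$, Lemma 4.2(i) gives $\|\pi_n\|\le C\Lambda_n\varepsilon_n\|Z_n\|$. Apply Lemma 2.3 with $(j+1)a>1$, and then Lemma 4.1.

(ii) We use the setting of Lemma 4.5 with $k=8$. The idea is to give $Q_\varphi$ a separate face for each index in a sparse sequence of blocks. The slope of that face is matched to the noise at that index.

We choose disjoint blocks $I_i=I(N_i)$ inductively. For $n\in I_i$, put
$$s_n=N_i^{-a},\qquad R_n=s_n^{3/5},\qquad c_n=\sqrt{\varepsilon_n/s_n},\qquad h_n=\sqrt{\varepsilon_ns_n}.$$
On the blocks, $s_n\asymp\alpha_n$. Hence $\max_{n\in I_i}c_n$ is as small as we wish if $N_i$ is large. We may therefore arrange that, whenever $n'$ lies in a later block than $n$,
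$$R_{n'}\le R_n-s_n,\qquad c_{n'}\le h_n.\tag{4.9}$$

For small $s$, consider the cap of radius $s^{1/50}$ about $\mathbf e$ in the unit sphere of $\mathbb R^7$. By comparison of volumes, it contains at least $c\,s^{6(1/50-1/5)}=c\,s^{-27/25}$ points with mutual distances at least $2s^{1/5}$. A block with $s_n=s$ has at most $2/s$ elements. So, if $N_1$ is large, we can choose unit vectors $\nu_n$ such that
$$\|\nu_n-\mathbf e\|\le s_n^{1/50},\qquad\|\nu_n-\nu_{n'}\|\ge2s_n^{1/5}\quad(n\ne n'\text{ in the same block}).$$
With $n$ ranging over all blocks, define
$$l_n(p)=c_n(\langle\nu_n,p\rangle-R_n+s_n),\qquad\varphi=\max\{0,\sup_nl_n\}.$$
Since $l_n(p)\le c_n\|p\|$, the function $\varphi$ is finite and convex, and $\varphi(0)=0$.

We claim that $\varphi(R_n\nu_n)=l_n(R_n\nu_n)=h_n$. If $n'\ne n$ is in the same block, then $\langle\nu_{n'},R_n\nu_n\rangle\le R_n-2s_n$, so $l_{n'}(R_n\nu_n)\le0$. If $n'$ is in an earlier block, the same conclusion follows from (4.9). If $n'$ is in a later block, then $l_{n'}(R_n\nu_n)\le c_{n'}\le h_n$. This proves the claim.

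Put $p_n=(R_n+\varepsilon_n)\nu_n$ on the blocks and $p_n=0$ elsewhere. Then $\|p_n\|\le C_1\alpha_n^{3/5}$, with $C_1$ independent of the choice of blocks. Thus we may take $N_1>n_0$ and obtain $T$ from Lemma 4.5. Let $B_2=N_{Q_\varphi}$, and take any admissible $\lambda_n,\tau_n,\delta_n$. Then $\Gamma=F(T)$ and $\hat x=0$.

Let $n$ belong to a block, and write $Aw_n=(p_n,\ell',0)$. The point $(R_n\nu_n,\ell',h_n)$ lies in $Q_\varphi$ and on the boundary of the half-space $\{z\ge l_n(p)\}$, which contains $Q_\varphi$. Subtracting it from $Aw_n$ gives the outward normal $h_n(c_n\nu_n,0,-1)$. This point is therefore the projection of $Aw_n$, and
$$r_n=(\varepsilon_n\nu_n,0,-h_n).\tag{4.10}$$

Apply Lemma 4.3 with $m=\nu_n\to\mathbf e$, $s=s_n\asymp\alpha_n$, and $\kappa=c_n\to0$. By hypothesis, $L=\Lambda_n\varepsilon_n/s_n$ is bounded away from zero. Thus the assumptions of Lemma 4.4(ii) hold on all sufficiently late blocks, and $\mathbb P(x_n\to0)=0$. □

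The set $Q_\varphi$ in this proof becomes flatter as the noise becomes smaller. An error bound limits flatness and leads to a polynomial threshold.

**Theorem 4.2.** *Fix an integer $k\ge1$, a real $q\ge1$, and $\{\alpha_n\}$ satisfying (C2). Let $\Lambda_n=\infty$, and let the errors be Gaussian of scale $\varepsilon_n\asymp n^{-b}$ with $b>a$. The following are equivalent.*

*(i) For every problem with $\operatorname{rank}A=k$ satisfying (3.1), all admissible parameters, and all starting points, $x_n\to\hat x$ almost surely.*

*(ii) $b>(2q-1)\max\{a,1/k\}$.*

*If $k\ge2$ and $b\le(2q-1)a$, then there is a split feasibility problem in this class, with $T=I$ and constant $f$, on which $\mathbb P(x_n\to\hat x)=0$ for all admissible parameters and all starting points.*

*Proof.* Assume (ii), and put $s_n=\varepsilon_n^{1/(2q-1)}$. Then $\sum s_n^k<\infty$. By Lemma 4.2(iii) and the Borel–Cantelli lemma, almost surely $\|\pi_n\|$ eventually equals $P_n=\min\{1,\|\pi_n\|\}$. Integrating the tail bound gives, for large $n$,
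$$\mathbb E[P_n^k\mid\mathcal F_n]\le Cs_n^k\log(e/s_n)=o(\alpha_n^k),\qquad\mathbb E[P_n^{k+1}\mid\mathcal F_n]\le Cs_n^k.$$
Lemmas 2.3 and 4.1 yield (i).

For the converse we use $\varphi(p)=\langle p,\mathbf e\rangle_+^{q'}$ with $1\le q'\le q$. If $\varrho=\langle p,\mathbf e\rangle>0$, then $(p,0)$ minus its projection onto the epigraph of $\varphi$ equals
$$\big(q'v^{2q'-1}\mathbf e,\ -v^{q'}\big),\qquad\text{where }v>0,\quad v+q'v^{2q'-1}=\varrho.\tag{4.11}$$
If $\rho$ denotes the norm of this residual, then
$$\varrho\le\rho+\rho^{1/q'}\le2(\rho+\rho^{1/q}).$$
In both constructions below, $\Omega_2=\{\langle p,\mathbf e\rangle\le0\}$, so (3.1) holds. Note also that $v\asymp\varrho$ as $\varrho\to0$.

*Case 1: $k\ge2$ and $b\le(2q-1)a$.* Choose $q'\in(1,q]$ with $b=(2q'-1)a$. Take $A$ from (4.4), and put
$$B_1=N_{\{p=0\}},\qquad B_2=N_{Q_\varphi},\qquad T=I,\qquad f\equiv(\mathbf e,0).$$
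Then $\Gamma=\{p=0\}$, $\hat x=0$, and (4.6) holds with $\Delta_n=-\tau_n\ell(G_\infty(r_n+e_n))$.

The $p$-coordinate of $x_{n+1}$ is $\alpha_n\mathbf e$. For $n\ge3$, that of $w_n$ is therefore $\varrho_n\mathbf e$ with $|\varrho_n-\alpha_{n-1}|\le\delta_n$. Hence $\varrho_n\asymp\alpha_n$. By (4.11), for large $n$ the residual has the form required in Lemma 4.3, with
$$m=\vartheta_n\mathbf e,\quad\vartheta_n\asymp1,\qquad s\asymp\alpha_n^{2q'}/\varepsilon_n\asymp\alpha_n,\qquad\kappa\asymp\sqrt{\varepsilon_n/\alpha_n}\to0.$$
Apply Lemma 4.3 conditionally on $\mathcal F_n$, and then Lemma 4.4(ii). This gives $\mathbb P(x_n\to0)=0$ and proves the last assertion of the theorem.

*Case 2: $a\le1/k$ and $b\le(2q-1)/k$.* Put $b'=\min\{b,1/k\}\ge a$, and choose $q'\in[1,q]$ with $b=(2q'-1)b'$. Let $H_1=H_2=\mathbb R^k\times\mathbb R$, now with $p,\mathbf e\in\mathbb R^k$, and let $A(p,t)=(p,0)$. Let $B_1$ be the subdifferential of $(p,t)\mapsto\|p\|$, and let $B_2$ be the normal cone of the epigraph of $\varphi$. Put
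$$\chi(t)=\frac a{b'}\min\{|t|,1\}^{b'/a},\qquad T(p,t)=(\chi(t)\mathbf e,0),\qquad f\equiv(0,1).$$
Then $T$ is nonexpansive and $\Gamma=\{0\}$.

Take $\theta_n=0$, $\lambda_n=\sigma_n=\tau_n=1$, $\beta_n=\xi_n$, and $x_1=(0,1)$. Write $x_n=(p_n,t_n)$ and $-G_\infty(r_n+e_n)=(\Delta_n,0)$. Then
$$t_{n+1}=\alpha_n+\frac{1-\alpha_n}2t_n,\qquad p_{n+1}=\frac{1-\alpha_n}2\big(S(p_n+\Delta_n)+\chi(t_n)\mathbf e\big),$$
where $S$ is the identity minus the projection onto the unit ball. The first recursion gives $t_n\asymp n^{-a}$, so $\chi(t_n)\asymp n^{-b'}$.

Suppose that $n$ is large and $\|p_n\|\le1/2$. By Lemma 2.1 applied to $(0,t_n)\in\Omega_2$, the error-free step does not increase $\|p_n\|$. By Lemma 4.2(iii), with conditional probability at least $1/2$ we thus have $\|p_n+\Delta_n\|\le1$. On this event $p_{n+1}=\varrho\mathbf e$ with $\varrho\asymp n^{-b'}$. By (4.11), $r_{n+1}=(\varepsilon_{n+1}m,-h)$, where $m$ is bounded and $h^2/\varepsilon_{n+1}\asymp n^{-b'}$.

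Write $Z_{n+1}=(Z',\zeta)$. If $\zeta\le0$, then
$$\|\Delta_{n+1}\|\ge\frac{h^2/\varepsilon_{n+1}}{\|m+Z'\|}.$$
The Gaussian density is bounded below on bounded sets. Hence $\|\Delta_{n+1}\|\ge10$ with conditional probability at least $cn^{-kb'}\ge c/n$. For large $n$, such a step forces $\|p_{n+2}\|\ge1$. We have shown that
$$\mathbb P(\|p_{n+2}\|\ge1\mid\mathcal F_n)\ge c/n\quad\text{on }\{\|p_n\|\le1/2\}.$$
Apply Lévy's lemma along the even integers. It follows that, almost surely, $\|p_n\|>1/2$ infinitely often.

If (ii) fails, then Case 1 applies when $a>1/k$, and Case 2 applies otherwise. □

The construction in Theorem 4.1 also gives the critical exponent for relative error criteria.

**Theorem 4.3.** *Fix $\{\alpha_n\}$ satisfying (C2), and let $\Lambda_n=\infty$.*

*(i) If $\|e_n\|\le\eta_n\|r_n\|^2$ with $\eta_n=o(\alpha_n)$, then every bounded sequence generated with admissible parameters converges strongly to $\hat x$.*

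*(ii) For every $\omega\in[0,2)$ and every positive sequence $\{\eta_n\}$, there are a problem in $\mathbb R^9$, admissible parameters, starting points, and deterministic errors with*
$$\|e_n\|\le\eta_n\min\{1,\|r_n\|^\omega\}$$
*such that $\{x_n\}$ is bounded and does not converge to $\hat x$.*

*Proof.* (i) If $r_n=0$, then $\pi_n=0$. Otherwise, Lemma 2.1 shows that $d_n=\|G_\infty(r_n)\|$ is bounded and that $\|e_n\|\le\eta_nd_n\|A^*r_n\|$. Thus $\|A^*(r_n+e_n)\|\ge\|A^*r_n\|/2$ for large $n$. Lemma 4.2(ii) gives $\|\pi_n\|=O(\eta_n)$, and Lemma 4.1 applies.

(ii) Since $\omega<2$, we can choose positive $\varepsilon_n=o(\alpha_n)$ such that
$$\varepsilon_n\le\eta_n\min\{1,(\varepsilon_nn^{-a})^{\omega/2}\}.$$
Use the problem constructed for this sequence in Theorem 4.1(ii). Put $e_n=(0,-\varepsilon_n,0)$ on the blocks and $e_n=0$ elsewhere. On the blocks, (4.10) gives $\|r_n\|^2\ge\varepsilon_ns_n\ge\varepsilon_nn^{-a}$, so the errors satisfy the criterion.

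Formula (4.5) with $Z=(0,-1,0)$ gives $\Delta_n=\tau_ns_n(1+o(1))$ on the blocks. Elsewhere $r_n=0$ and $\Delta_n=0$. Hence $\Delta_n=O(\alpha_n)$, and the iterates are bounded by (4.6). The block sums of $\Delta_n$ stay away from zero, so Lemma 4.4(i) excludes $x_n\to0$. □

## 5. Application

**5.1. Split minimization problem.** Taking $B_i=\partial f_i$, with $f_i$ proper, convex, and lower semicontinuous, gives an inexact version of [10, Algorithm 5.2]. Every operator $B_i$ in our counterexamples is the subdifferential of zero, of an indicator function, or of a continuous seminorm. Consequently, Theorems 4.1–4.3 remain true, with the same thresholds, when restricted to split minimization and fixed point problems.

**5.2. Split equilibrium problem.** The equilibrium resolvent of the zero bifunction on a closed convex set is the projection onto that set. For a continuous convex function $\phi$ on the whole space, the resolvent of the bifunction $g(x,y)=\phi(y)-\phi(x)$ is $J^{\partial\phi}_\lambda$. These bifunctions satisfy conditions (A1)–(A4) of [10], so all our counterexamples are split equilibrium problems. Conversely, equilibrium resolvents under (A1)–(A4) are resolvents of maximal monotone operators; see [10, Theorem 5.3]. Thus the same thresholds hold for the inexact version of [10, Algorithm 5.5].

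## 6. An Explicit Example

We use the following parameters from the experiments of [10]:
$$\alpha_n=\frac1{2n+5},\qquad\tau_n=\frac n{2n+1},\qquad\delta_n=\alpha_n^3.$$
The other parameters may be any admissible ones.

**Example 6.1.** Let $A:\mathbb R^2\to\mathbb R^3$ be given by $A(p,\ell)=(p,p+\ell,0)$. We seek a point of the line $\{p=0\}$ whose image lies in
$$Q=\{(p,\ell,z):z\ge p_+^2\}.$$
Take $T=I$ and $f\equiv(1,0)$, so that $\hat x=(0,0)$. Suppose that the projection onto $Q$ has Gaussian errors of scale $\varepsilon_n=\alpha_n^3$. These errors are almost surely summable. Nevertheless, from all starting points, the uncapped method satisfies
$$x_n\to(0,D/2)\quad\text{almost surely},\qquad D=\mathbb E\frac{-\zeta}{(2+Z'+\zeta)^2+\zeta^2}>0,$$
where $Z'$ and $\zeta$ are independent standard Gaussian variables.

Indeed, this is Case 1 of Theorem 4.2 with $k=q'=2$. In (4.11) we have $v/\alpha_n\to1$, uniformly over the realizations. Thus $m\to2$, $s/\alpha_n\to1$, and $\kappa\to0$. Lemma 4.3 gives $D>0$ and $\mathbb E[\Delta_n\mid\mathcal F_n]=(D/2+o(1))\alpha_n$. Consequently,
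$$\ell(x_{n+1})=(1-\alpha_n)\ell(x_n)+\alpha_n(D/2+o(1))+Y_n,$$
where the $Y_n$ are martingale differences with $\mathbb E|Y_n|^{3/2}\le Cn^{-3/2}$ for large $n$. By (2.3) and martingale convergence, $\sum Y_n$ converges almost surely. The sequence $\ell(x_n)+\sum_{j\ge n}Y_j$ then satisfies the same recursion without the last term, and so it tends to $D/2$.

With any constant finite cap, Theorem 4.1(i) restores the limit $(0,0)$.

**Remark 6.1.** If the same example is run without errors, then $\gamma_n=\tau_n(1+1/(4v^2))$ and $\|y_n-w_n\|\sim\alpha_n$. Hence $\gamma_n\|y_n-w_n\|\to\infty$. The quantity $M_3=\sup_n\gamma_n\|y_n-w_n\|$, which is treated as finite in [10, Lemma 4.3], can therefore be infinite. The conclusion of [10, Theorem 4.1] is unaffected. It follows from Lemma 4.1 with $\pi_n=0$, whose proof uses (C2) only through $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

## 7. Conclusion

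For polynomial viscosity weights and a finite dimensional second space, no positive Gaussian noise schedule of order $o(\alpha_n)$ preserves the theorem of [10] on all problems. Under a global error bound of order $q$, the critical decay exponent is $(2q-1)\max\{a,1/\operatorname{rank}A\}$. Without an error bound, the critical size of a cap is $\alpha_n/\varepsilon_n$, and a safe cap can be chosen without knowing $\|A\|$.

The counterexample for arbitrarily small noise uses a demimetric mapping built from the parameter sequences. For $T=I$, our examples cover every noise level $\varepsilon_n\asymp n^{-b}$ with $b>a$. We do not know whether geometrically decaying Gaussian errors are always harmless when $T=I$.
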